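# Count What Is Missing: A Short Proof that Uniform Sampling Minimizes the Noiseless DNA Coverage Depth

Claude

*Autonomous unpublished manuscript*

**Abstract.** The cost of reading from a DNA storage system grows with the number of sequenced strands. Bar-Lev, Sabary, Gabrys, and Yaakobi showed that over a noiseless channel, retrieving $k$ information strands from $n$ encoded strands takes at least $\sum_{j=0}^{k-1} n/(n-j)$ reads in expectation. For $k\ge2$, this bound is met exactly when the sampling is uniform and the code is MDS. We give a short proof of this theorem. It expresses the loss caused by non-uniform sampling as a sum over pairs of strands, and a relabeling shows that every term is nonnegative. No calculus, convexity, or induction is used. The same count shows that uniform sampling is optimal for every sample size, and that under uniform noiseless sampling a systematic MDS code needs $k$ reads in expectation for random access. We also derive briefly two known upper bounds for the noisy uniform channel.

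## I. Introduction

DNA is a candidate medium for archiving data, since it is dense and long-lived. To store a file, one encodes it into short strands, synthesizes many copies of each, and keeps them in a common pool. To read the file, a sequencer samples strands from the pool at random. The same strand may be sampled many times, and each sample costs time and money.

Bar-Lev, Sabary, Grabys, and Yaakobi's *DNA coverage depth problem* [1] asks how the required number of samples depends on the code and on the sampling distribution. The central optimality theorem of [1] answers this for the noiseless channel: no choice does better than an MDS code with uniform sampling. The statement about codes is a dimension count. The substance of the theorem is a statement about the *coupon collector's problem*: equal probabilities minimize the expected time to see $k$ of $n$ coupons.

The goal of this work is a simpler proof of that theorem. For each strand, we count the time during which it is missing while exactly $j$ other strands have been read. The sum of these expected times determines the quantity we want, and their probability-weighted sum is $1$. A more likely strand is missing for less time, which suffices to compare the two sums.

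Section II sets up the model. Section III states the problem, reviews the earlier proofs, and lists the results. The main theorem is proved in Section IV-A, which relies only on the definitions. Sections IV-B, V, and VI treat the probability distribution, the noisy channel, and random access.

## II. Definitions and Channel Model

We use the model of [1]. Let $[n]\triangleq\{1,\ldots,n\}$ and $1\le k\le n$. Logarithms are natural. A *strand* is an element of $\Sigma^\ell$, where $\Sigma=\{A,C,G,T\}$. An $(n,k)$ *code* $\mathcal C$ maps information vectors $(\mathbf u_1,\ldots,\mathbf u_k)\in(\Sigma^\ell)^k$ injectively to codewords $(\mathbf x_1,\ldots,\mathbf x_n)\in(\Sigma^\ell)^n$. It need not be linear.

A set $J\subseteq[n]$ is *decodable* if, for every codeword, the strands $\mathbf x_a$ with $a\in J$ determine the information vector. The code is *MDS* if every set of size $k$ is decodable.

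The channel is described by a probability vector $\mathbf p=(p_1,\ldots,p_n)$, in which zero entries are allowed. The $m$-th *read* is a copy of $\mathbf x_{Z_m}$, where the indices $Z_1,Z_2,\ldots$ are independent, have distribution $\mathbf p$, and are known to the decoder. The set of indices seen in the first $m$ reads is
$$S_m\triangleq\{Z_1,\ldots,Z_m\},\qquad S_0\triangleq\emptyset .$$
A strand is retrieved once it has been read $t$ times. The channel is *noiseless* if $t=1$ and *noisy* if $t\ge2$.

## III. The Coverage Depth Problem

### A. Problem Definition

Let $\nu_t^{\mathbf p}(\mathcal C)$ be the number of reads until the retrieved strands form a decodable set. Let $\nu_t^{\mathbf p}(n,k)$ be the number of reads until $k$ strands are retrieved. Either may be infinite. The superscript is dropped for the uniform distribution $\mathbf p_u\triangleq(1/n,\ldots,1/n)$.

**Problem 1 (The noiseless coding coverage depth problem [1]).** Given $n$ and $k$, minimize $\mathbb E[\nu_1^{\mathbf p}(\mathcal C)]$ over all $(n,k)$ codes $\mathcal C$ and all channel distributions $\mathbf p$.

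### B. Related Work

The theorem we reprove is [1, Theorem 1 and Corollary 1], which solves Problem 1 whenever an MDS code exists. Its core is the inequality
$$\mathbb E[\nu_1^{\mathbf p}(n,k)]\ \ge\ \mathbb E[\nu_1(n,k)]. \tag{1}$$
The proof in [1] starts from an integral formula of Flajolet, Gardy, and Thimonier [2]. It applies Lagrange multipliers to the integrand, and then excludes boundary minima by induction on $n$.

Three other routes to (1) are available in the coupon collector literature.

1. Anceaume, Busnel, and Sericola [3, Theorem 5] extend the statement to vectors $\mathbf p$ of total mass at most one. They derive a recurrence by conditioning on the first draw, and conclude by induction on $k$ and the arithmetic–harmonic mean inequality.
2. Anceaume, Busnel, Schulte-Geers, and Sericola [4, Theorems 1 and 2] prove the stronger inequality between tail probabilities. They show by convexity that moving two probabilities closer together helps, and repeat this step until they reach $\mathbf p_u$. Majorization results of this kind go back to Wong and Yue [5].
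3. Long [6, Theorem 7.3] conditions on the order in which new coupons appear. He bounds the expected unseen probability mass by iterating the Cauchy–Schwarz inequality, and then applies Jensen's inequality. His statement concerns the variance for $k=n$, but the argument adapts directly to (1). It is the shortest earlier route that we know.

Our proof compares the waiting times for the successive new strands one at a time. Kochar and Korwar [7] studied such comparisons in continuous time. Our last step is the classical identity behind Chebyshev's sum inequality. Oppositely ordered sequences also appear in [6, Theorem 7.8], where they give the sign of a derivative in a Poisson model with $k=n$.

For random access, [1, Theorem 9] uses generating functions to show that systematic MDS codes need $k$ reads in expectation. Gruica, Bar-Lev, Ravagnani, and Yaakobi [8] gave shorter proofs. They also showed that under uniform sampling, the expected recovery times of the $n$ symbols of a linear code sum to $kn$ [8, Theorem 1]. Lemma 1(b) below is a weighted, stage-by-stage counterpart of that identity.

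### C. Main Contributions

The statements below are essentially known. The contribution is the argument of Section IV, which we have not found in the literature.

1. **The noiseless channel.** Theorem 1 and Corollary 1 prove the main theorem of [1] for all codes and all distributions, with the equality case for $k\ge2$. The arguments of [3] and [6] are already short, and the saving over them lies in the ingredients. Our proof has no recurrence or induction, no conditioning at random times, and no convex function. One identity gives the inequality, the optimal value, and the uniqueness of the optimal distribution.
2. **Two consequences of the same count.** For the noiseless channel, Theorem 2 recovers the tail inequality of [4]. For the noiseless uniform channel, Theorem 4 recovers [1, Theorem 9].
3. **The noisy uniform channel.** For $k<n$, $t\ge2$, and $\log n\ge t^2$, Theorem 3 recovers the bounds of [1, Theorems 3 and 5]. The upper bounds use a standard Chernoff argument, and no novelty is claimed for that method.

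## IV. The Coding Coverage Depth Problem – Noiseless Channel

### A. The Expected Sample Size

We begin by removing the code from the problem. This step is the same as in [1, Claim 2].

**Claim 1.** For every $(n,k)$ code $\mathcal C$ and every $\mathbf p$, we have $\mathbb E[\nu_1^{\mathbf p}(\mathcal C)]\ge\mathbb E[\nu_1^{\mathbf p}(n,k)]$. If all entries of $\mathbf p$ are positive, then both sides are finite, and they are equal if and only if $\mathcal C$ is MDS.

*Proof.* Fewer than $k$ strands cannot distinguish $|\Sigma^\ell|^k$ information vectors. Hence $\nu_1^{\mathbf p}(\mathcal C)\ge\nu_1^{\mathbf p}(n,k)$ for every sequence of reads, with equality if $\mathcal C$ is MDS.

Suppose that all $p_a>0$. The expectations are finite because $P[S_m\ne[n]]\le\sum_a(1-p_a)^m$. If $\mathcal C$ is not MDS, then with positive probability $S_k$ is a non-decodable set of size $k$, and on this event $\nu_1^{\mathbf p}(\mathcal C)>\nu_1^{\mathbf p}(n,k)$. ∎

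For $0\le j<k$ and $a\in[n]$, define
$$w_j\triangleq\sum_{m\ge0}P\big[|S_m|=j\big],\qquad q_j(a)\triangleq\sum_{m\ge0}P\big[|S_m|=j,\ a\notin S_m\big].$$
Thus $w_j$ is the expected time spent with exactly $j$ distinct strands, and $q_j(a)$ is the part of that time during which strand $a$ is missing. Since $\nu_1^{\mathbf p}(n,k)$ is the number of $m\ge0$ with $|S_m|<k$,
$$\mathbb E[\nu_1^{\mathbf p}(n,k)]=w_0+\cdots+w_{k-1}. \tag{2}$$

**Lemma 1.** Assume that (2) is finite, and let $0\le j<k$. Then:

(a) $\sum_a q_j(a)=(n-j)\,w_j$.

(b) $\sum_a p_a\,q_j(a)=1$.

(c) If $p_a\ge p_b$, then $q_j(a)\le q_j(b)$. The inequality is strict if $j=1$ and $p_a>p_b$.

*Proof.* (a) When $|S_m|=j$, exactly $n-j$ strands are missing.

(b) Since $Z_{m+1}$ is independent of $S_m$, the sum equals $\sum_m P[|S_m|=j,\ Z_{m+1}\notin S_m]$. This is the expected number of steps in which $|S_m|$ rises from $j$ to $j+1$. With probability one there is exactly one such step.

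(c) Let $a\neq b$. The number $q_j(a)$ is the sum of $p_{z_1}\cdots p_{z_m}$ over all finite sequences $(z_1,\ldots,z_m)$ that have $j$ distinct entries and avoid $a$. Replace every $b$ by $a$. This is a length-preserving bijection onto the sequences that have $j$ distinct entries and avoid $b$, and it decreases no product. For $j=1$ it sends $(b)$ to $(a)$, which gives the strict inequality. ∎

The optimality of the uniform distribution now follows from one identity.

**Theorem 1.** For every $\mathbf p$,
$$\mathbb E[\nu_1^{\mathbf p}(n,k)]\ \ge\ \mathbb E[\nu_1(n,k)]=\sum_{j=0}^{k-1}\frac n{n-j}.$$
For $k\ge2$, equality holds if and only if $\mathbf p=\mathbf p_u$.

*Proof.* We may assume that (2) is finite, as it is for $\mathbf p_u$ by Claim 1. By Lemma 1(a) and (b),
$$(n-j)\,w_j-n=\sum_{b}(1-np_b)\,q_j(b)=\sum_{a<b}(p_a-p_b)\big(q_j(b)-q_j(a)\big), \tag{3}$$
where the second equality uses $1-np_b=\sum_a(p_a-p_b)$.

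By Lemma 1(c), every term on the right is nonnegative, so $w_j\ge n/(n-j)$. If $\mathbf p=\mathbf p_u$, every term vanishes. If $\mathbf p\ne\mathbf p_u$ and $k\ge2$, some term with $j=1$ is positive. Summing over $j$ in (2) completes the proof. ∎

Claim 1 and Theorem 1 together give the main theorem in full.

**Corollary 1.** For every $(n,k)$ code $\mathcal C$ and every $\mathbf p$,
$$\mathbb E[\nu_1^{\mathbf p}(\mathcal C)]\ \ge\ \mathbb E[\nu_1^{\mathbf p}(n,k)]\ \ge\ \mathbb E[\nu_1(n,k)]=\sum_{j=0}^{k-1}\frac n{n-j}.$$
For $k\ge2$, equality holds throughout if and only if $\mathbf p=\mathbf p_u$ and $\mathcal C$ is MDS.

As $n-k\to\infty$, the last sum is asymptotic to $n\log\frac n{n-k}$. This follows by summing $\frac{s-1}{s}\log\frac s{s-1}\le\frac1s\le\log\frac s{s-1}$ over $n-k<s\le n$.

**Remark 1.** The assumption $t=1$, which is also made in [1, Theorem 1], cannot be dropped. Fix $k$ and $t\ge2$, and let $n$ grow. Uniform sampling must wait for a repeated index, so $\mathbb E[\nu_t(n,k)]\to\infty$. Sampling uniformly from only $k$ of the strands takes a finite expected time that does not depend on $n$.

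### B. The Probability Distribution

The relabeling in Lemma 1(c) preserves the number of reads, so the argument also applies to each sample size separately.

**Theorem 2.** For every $\mathbf p$ and every integer $m\ge0$,
$$P[\nu_1^{\mathbf p}(n,k)>m]\ \ge\ P[\nu_1(n,k)>m].$$

*Proof.* Fix $0\le j<k$ and put $y_a=P[|S_m|=j,\ a\notin S_m]$. By the relabeling, $p_a\ge p_b$ implies $y_a\le y_b$. The second equality in (3), with $y$ in place of $q_j$, therefore gives
$$P\big[|S_m|=j,\ Z_{m+1}\notin S_m\big]=\sum_ap_ay_a\le\frac1n\sum_ay_a=\frac{n-j}n\,P\big[|S_m|=j\big].$$
Let $F_m(j)=P[|S_m|\le j]$. The left side above is $F_m(j)-F_{m+1}(j)$, so
$$F_{m+1}(j)\ \ge\ \frac jn\,F_m(j)+\frac{n-j}n\,F_m(j-1),$$
with equality for $\mathbf p_u$. The boundary values $F_0(j)=1$ and $F_m(-1)=0$ do not depend on $\mathbf p$. By induction on $m$, every $F_m(j)$ is minimized by $\mathbf p_u$. Finally, $P[\nu_1^{\mathbf p}(n,k)>m]=F_m(k-1)$. ∎

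## V. The MDS Coverage Depth Problem – Noisy Channel

In this section the distribution is uniform and $k<n$. As in [1], let
$$r\triangleq n\log\frac n{n-k}+nt\log\log n+2n\log(t+1).$$

**Theorem 3.** If $k<n$, $t\ge2$, and $\log n\ge t^2$, then
$$P[\nu_t(n,k)>r]\le\frac{e^2}{\log n},\qquad \sum_{j=0}^{k-1}\frac n{n-j}\le\mathbb E[\nu_t(n,k)]\le\frac r{1-1/\log n}.$$

*Proof.* The lower bound follows from $\nu_t(n,k)\ge\nu_1(n,k)$ and Theorem 1. For the upper bounds, put
$$x=\log n,\qquad L=\log\frac n{n-k},\qquad B=L+(t-1)\log x,\qquad c=\frac{1-1/x}n.$$
Let $N_a$ be the number of occurrences of $a$ among $Z_1,\ldots,Z_m$, so that $\mathbb E[x^{-N_a}]=(1-c)^m\le e^{-cm}$. If $\nu_t(n,k)>m$, then more than $n-k$ indices have $N_a\le t-1$, and so $\sum_ax^{-N_a}\ge(n-k)x^{1-t}$. Markov's inequality gives
$$P[\nu_t(n,k)>m]\le e^{B-cm}. \tag{4}$$

For $m=\lfloor r\rfloor\ge n(L+t\log x)$, we have
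$$B-cm\le-\log x+\frac{L+t\log x}x\le2-\log x,$$
because $L\le x$ and $t\log x\le t\sqrt x\le x$. This proves the tail bound.

Summing the tail probabilities, and using (4) and $\log(t+1)\ge1$, we obtain
$$\mathbb E[\nu_t(n,k)]\le1+\int_0^\infty\min\{1,e^{B-cs}\}\,ds=1+\frac{B+1}c\le\frac{B+2}c\le\frac r{1-1/x}.\qquad∎$$

If $0<\varepsilon\le1$ and $\log n>6t\,2^{t-1}/\varepsilon$, then $\log n\ge t^2$ and the tail bound is below $\varepsilon$. This gives [1, Theorem 3] for $t\ge2$. For fixed $t$ and large $n$, the expectation is at most $(1+2\varepsilon)r$, which is the upper bound of [1, Theorem 5]. The lower bound of that theorem is the harmonic sum above, written there through its asymptotic expansion.

## VI. Random Access

Here the channel is noiseless and uniform. Let $\tau_i(\mathcal C)$ be the number of reads until the information strand $\mathbf u_i$ is determined. A code is *systematic* if each $\mathbf u_i$ is determined by a single encoded strand. For systematic MDS codes, Lemma 1 gives the expectation of $\tau_i(\mathcal C)$ directly.

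**Theorem 4.** If $\mathcal C$ is a systematic $(n,k)$ MDS code and the channel is noiseless and uniform, then $\mathbb E[\tau_i(\mathcal C)]=k$ for every $i\in[k]$.

*Proof.* Let $\mathbf u_i$ be a function of $\mathbf x_a$. This function maps $\Sigma^\ell$ onto itself, so $\mathbf u_i$ and $\mathbf x_a$ determine each other.

In an MDS code, any $k$ strands determine the codeword and take all values in $(\Sigma^\ell)^k$. Hence the strands indexed by $S_m$ fail to determine $\mathbf x_a$ exactly when $|S_m|<k$ and $a\notin S_m$. It follows that
$$\mathbb E[\tau_i(\mathcal C)]=q_0(a)+\cdots+q_{k-1}(a).$$
For $\mathbf p_u$, the value $q_j(a)$ does not depend on $a$ by Lemma 1(c), and so it equals $1$ by Lemma 1(b). ∎

## VII. Conclusion

For the noiseless channel, the optimality of uniform sampling follows from summing the missing times $q_j(a)$ in two ways and ordering them by a relabeling. Under uniform sampling every missing time equals $1$. This accounts both for the full-retrieval cost $\sum_{j<k}n/(n-j)$ and for the random-access cost $k$ of systematic MDS codes.

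The argument does not address two natural questions.

1. Which distribution minimizes $\mathbb E[\nu_t^{\mathbf p}(n,k)]$ for $t\ge2$? By Remark 1, it is not always uniform.
2. Which distribution is best for a given non-MDS code? Relabeling two strands need not preserve the decodable sets of such a code.
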